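# Q-Learning with Fine-Grained Guarantees for Every Surviving Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

ULCB-Hoeffding and AMB keep, at every state, a shrinking set of actions that might still be optimal. We ask how bad a policy can be if it uses only these actions. We call the cumulative loss of the worst such policy the *survivor regret* and determine its optimal leading order up to logarithmic factors.

A new model-free algorithm, Cascaded AMB, has survivor regret $\tilde O(\sum_{\Delta>0}H^3/\Delta+H^3|Z_{\rm mul}|/\Delta_{\min}+SAH^5)$, and $\tilde O(\sqrt{H^5SAK}+SAH^5)$ in the worst case. We prove matching lower bounds on the leading terms for every algorithm that retains the optimal actions. Action elimination is therefore harder than regret minimization by a factor of $H$. For ULCB-Hoeffding, both survivor regret and ordinary regret have worst-case order $\tilde\Theta(\sqrt{H^7SAK})$, which corrects its published worst-case regret bound.

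## 1 Introduction

Consider an episodic tabular Markov Decision Process (MDP) with $S$ states, $A$ actions and $H$ steps, played for $K$ episodes. Its minimax regret is $\tilde\Theta(\sqrt{H^3SAK})$ (Azar et al., 2017; Domingues et al., 2021), and suboptimality gaps allow much smaller regret. The AMB algorithm of Xu et al. (2021), as repaired by Zhang, Zheng and Xue (2025, hereafter ZZX), has expected regret

$$\tilde O\Bigg(\sum_{\Delta_h(s,a)>0}\frac{H^5}{\Delta_h(s,a)}+\frac{H^5|Z_{\rm mul}|}{\Delta_{\min}}\Bigg),\tag{1}$$

where $Z_{\rm mul}$ is the set of tied optimal triples. ZZX also introduce a one-step version, ULCB-Hoeffding.

Unlike optimistic $Q$-learning, these algorithms produce sets $A_h^k(s)$ that contain all optimal actions. One would like to hand these sets to a user, who could choose within them on other grounds. Existing guarantees do not permit this, because they cover only the action that the algorithm itself selects. We therefore ask:

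> *How bad is the worst policy that has not yet been eliminated, and how quickly can any algorithm make it good?*

There are two obstacles. **For upper bounds**, a surviving policy may steer toward states that the learner rarely visits, and model-free confidence intervals are built from outdated targets. **For lower bounds**, the usual hard instances allow one costly mistake per episode, so they cannot separate elimination from regret minimization.

Our contributions are as follows.

**A Fine-Grained Bound for All Surviving Policies.** Cascaded AMB (Section 3) bounds the cumulative loss of the worst surviving policy by (1) with $H^3$ in place of $H^5$, plus a gap-independent term. The same bound holds for its ordinary regret.

**The Price of Elimination.** Section 4 shows that both factors $H^3$ are necessary, and that the minimax survivor regret is $\tilde\Theta(\sqrt{H^5SAK})$ for large $K$.

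**The Exact Rate of ULCB-Hoeffding.** Section 5 shows that this algorithm, unchanged, controls all surviving policies at rate $\tilde O(\sqrt{H^7SAK})$. Its ordinary regret can be equally large, so Theorem 4.1 of ZZX is too small by a factor of $H$.

**Technical Novelty.** (a) Quantities defined by maximizing over surviving policies are predictable and decrease over time. Outdated samples therefore bound their current values. (b) We run one learner per accuracy level and let a fine learner hand the rest of an episode to a coarser one. (c) We combine variance reduction with multi-step bootstrapping. The resulting drift is controlled by the difference of two observable averages, which nearly telescopes.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $T=HK$, and let $p\in(0,1)$ be a failure probability. $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

**Tabular Episodic MDP.** We use the model of ZZX. Transitions depend on the step, rewards are deterministic and lie in $[0,1]$, and an adversary chooses the initial states $s_1^k$. We assume $A\ge2$.

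A *node* $s$ is a state together with its step $h(s)$. A *pair* $x=(s,a)$ is a node and an action, so there are $SAH$ pairs. Episodes end at a node $\bot$ of step $H+1$, where all values, estimates and widths are zero. $\mathbb P_xf$ is the mean of $f$ at the node following $x$.

**Suboptimality Gap.** Let $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$. Let $\Delta_{\min}$ be the least positive gap, which we assume exists. $Z_{\rm mul}$ is the set of optimal pairs at nodes with at least two optimal actions.

**Definition 2.1.** An *elimination algorithm* maintains nonempty sets $A^1(s)\supseteq A^2(s)\supseteq\cdots$, where $A^k$ is fixed before episode $k$ begins. It is *$p$-sound* if, on every MDP, with probability at least $1-p$ it never removes an optimal action. A node is *decided* when its set is a singleton.

**Definition 2.2.** Let $\Pi^k$ be the set of policies, possibly history-dependent, that use only actions in $A^k$. The *survivor regret* is

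$$\mathrm{SR}(K)=\sum_{k=1}^KL^k(s_1^k),\qquad L^k(s)=\max_{\pi\in\Pi^k}(V^\star-V^\pi)(s).$$

The loss of a policy is its expected sum of gaps. Hence

$$L^k(s)=\max_{a\in A^k(s)}\{\Delta(s,a)+\mathbb P_{s,a}L^k\},\qquad 0\le L^{k+1}\le L^k\le V^\star.\tag{2}$$

An algorithm that plays only surviving actions has regret at most $\mathrm{SR}(K)$. If the initial state is fixed, monotonicity also shows that every policy in $\Pi^k$ is $\mathrm{SR}(k)/k$-optimal.

## 3 Fine-Grained Survivor Regret Upper Bound

### 3.1 Theoretical Guarantees for Cascaded AMB

Set $J=\lceil\log_2(8T)\rceil$, $\tilde\iota=\log(9SATJ/p)$ and $\epsilon_j=2^{-j}H$. We use a slow step size, a fast step size and a bonus:

$$\alpha_n=\frac{J+1}{J+n},\qquad \gamma_n=\frac{HJ+1}{HJ+n},\qquad u_j(n)=\frac{576H^2J^2\tilde\iota}{n}\Big(\epsilon_j+\frac1{\epsilon_j}\Big).$$

For each pair $x$ and *level* $j\in[J]$, the algorithm stores a count $n$, two slow averages $Q^{\rm s},U^{\rm s}$, and two fast averages $Q^{\rm f},U^{\rm f}$. The estimate and its *width* are

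$$Q_j(x)=Q^{\rm s}+Q^{\rm f},\qquad U_j(x)=U^{\rm s}+U^{\rm f}+u_j(n),$$

with $Q_j(x)=0$ and $U_j(x)=H$ when $n=0$. Let $V_j(s)$ and $U_j(s)$ be their maxima over $A(s)$.

Each node also has a level $\ell(s)\in[J+1]$ and reference values $\phi_j(s)$ for $j\le\ell(s)$. We set $\ell(\bot)=\infty$ and $\phi_j(\bot)=0$.

**Algorithm 1 (Cascaded AMB).** Initially all counts are zero, all actions survive, $\ell(s)=1$ and $\phi_1(s)=0$. In each episode:

1. **Choose a level.** If this is the $m$-th episode starting from $s_1$, take $j\in[J]$ with $j\equiv m\pmod J$.

2. **Collect data.** For $h=1,\dots,H$:
   - If $s_h$ is decided and $\ell(s_h)<j$, play its only action. This node is *skipped*.
   - Otherwise set $j\leftarrow\min\{j,\ell(s_h)\}$ and play a maximizer of $U_j(s_h,\cdot)$ over $A(s_h)$. This step is a *stop of level $j$*.

3. **Update.** Consider each stop, with pair $x$ and level $j$. Let $y$ and $j'$ be the node and level of the next stop, with $y=\bot$ and $j'=j$ if there is none. Let $R$ be the reward collected from $x$ until arrival at $y$. Increment the count $n$ of $(x,j)$. Move the slow averages with step $\alpha_n$, and the fast ones with step $\gamma_n$, toward the targets below. Targets use the tables from the start of the episode.

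| | $Q^{\rm s}$ | $Q^{\rm f}$ | $U^{\rm s}$ | $U^{\rm f}$ |
|---|---|---|---|---|
| $j'=j$ | $R+\phi_j(y)$ | $V_j(y)-\phi_j(y)$ | $0$ | $U_j(y)$ |
| $j'<j$ (*handover*) | $R+V_{j'}(y)$ | $0$ | $(1+\frac1J)U_{j'}(y)+3\epsilon_j$ | $-3\epsilon_j$ |

4. **Eliminate.** Consider each visited undecided node with $j=\ell(s)\le J$ and $U_j(s)\le\epsilon_j/2$. Remove all actions with $Q_j(s,a)<V_j(s)-2\epsilon_j$. If $s$ remains undecided, set $\phi_{j+1}(s)=V_j(s)$ and $\ell(s)=j+1$.

The algorithm stores $O(SAHJ)$ numbers and takes $O(A)$ time per step.

**Theorem 3.1.** With probability at least $1-p$, Cascaded AMB removes no optimal action, and for every $k\le K$ both of the following hold:

$$\mathrm{SR}(k)\le O\Bigg(J^4\tilde\iota\Bigg[\sum_{\Delta(x)>0}\frac{H^3}{\Delta(x)}+\frac{H^3|Z_{\rm mul}|}{\Delta_{\min}}+SAH^5\Bigg]\Bigg),\tag{3}$$

$$\mathrm{SR}(k)\le O\Big(J^2\sqrt{H^5SAk\tilde\iota}+J^4SAH^5\tilde\iota\Big).\tag{4}$$

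For $p\le1/T$, the bounds also hold in expectation. Compared with (1), the bound (3) controls a larger quantity and saves $H^2$ in both gap terms. It costs four more logarithmic factors and an additive term.

### 3.2 A Level-by-Level Analytical Framework

The proof has three steps. Each holds on an event $\mathcal E$ of probability at least $1-p$, and the details are in Appendix C. A superscript $k$ refers to the start of episode $k$.

#### 3.2.1 Confidence Intervals with a Fixed Margin

A bonus of order $1/n$ does not cover the sampling error by itself. It does so up to a margin that depends on the remaining variance. Define

$$\Gamma(s)=V^\star(s)\big(2H-V^\star(s)\big)+H\big(H+1-h(s)\big),\qquad\lambda_j=\frac{\epsilon_j}{4JH^2}.$$

Then $0\le\lambda_j\Gamma\le\epsilon_j/(2J)$.

**Lemma 3.1.** On $\mathcal E$, no optimal action is removed, and for all $k$, $j$ and $x=(s,a)$,

$$|Q_j^k(x)-Q^\star(x)|\le U_j^k(x)+\lambda_j\Gamma(s).\tag{5}$$

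Every action in $A^k(s)$ has gap at most $8\epsilon_{\ell^k(s)}$.

#### 3.2.2 Bounding All Surviving Policies with Widths

Let $\mathcal B_j^k$ be the set of undecided nodes of level at most $j$. Let $\rho_j^k(s)$ be the largest probability, over $\Pi^k$, that a trajectory from $s$ meets $\mathcal B_j^k$, counting $s$ itself. Both $\mathcal B_j^k$ and $\Pi^k$ shrink, so $\rho_j^k$ is nonincreasing in $k$.

**Lemma 3.2.** On $\mathcal E$, all widths are nonnegative, and $U_j^k(s)\ge\epsilon_j\rho_j^k(s)/4$ whenever $\ell^k(s)\ge j$.

#### 3.2.3 Summing Widths across Steps and Levels

Let $g(x)$ be the effective gap of Wagenmaker et al. (2022). It equals $\Delta(x)$ for a suboptimal pair, the least positive gap at the node for a uniquely optimal pair, and $0$ on $Z_{\rm mul}$.

**Lemma 3.3.** Fix $j^\star\in[J]$. Let $F^k$ be the width at the first stop of level at most $j^\star$ in episode $k$, or $0$ if there is none. On $\mathcal E$,

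$$\sum_{k=1}^KF^k\le O\Bigg(J^3\tilde\iota\Bigg[\sum_x\frac{H^2}{\max\{g(x),8\epsilon_{j^\star}\}}+SAH^4\Bigg]\Bigg).$$

By Lemma 3.1, the undecided nodes of level $j$ cost any surviving policy at most $8H\epsilon_j\rho_j^k$. Lemmas 3.2 and 3.3 bound the sum of these costs over the episodes started at level $j$. Monotonicity extends the bound to all episodes.

## 4 Survivor Regret Lower Bound for All Elimination Algorithms

**Theorem 4.1.** Let $S\ge5$, $H\ge3$, $p\le2^{-8}$ and $0<\epsilon\le1/32$. There are two MDPs with $\Delta_{\min}=\epsilon$ and i.i.d. initial states, one with at most $SH$ suboptimal pairs and one with $Z_{\rm mul}=\emptyset$, such that on each of them every $p$-sound algorithm satisfies

$$\mathbb E[\mathrm{SR}(K)]\ge c\min\Big\{H\epsilon K,\ \frac{SAH^4\log(1/p)}{\epsilon}\Big\}.$$

Here $c>0$ is an absolute constant. The algorithm may use any amount of memory and may play eliminated actions.

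For $K\ge1024H^3SA\log(1/p)$, taking $\epsilon=\sqrt{H^3SA\log(1/p)/K}$ gives

$$\mathbb E[\mathrm{SR}(K)]\ge c\sqrt{H^5SAK\log(1/p)}.$$

This matches (4) up to logarithms once $K\ge H^5SA$.

Both MDPs satisfy $\sum_{\Delta(x)>0}1/\Delta(x)+|Z_{\rm mul}|/\Delta_{\min}\le SAH/\epsilon$. The second MDP therefore shows that the first $H^3$ in (3) is necessary. In the first MDP the sum of inverse gaps is only at most $SH/\epsilon$, so taking $A$ large shows that the second $H^3$ is necessary too.

**Remark.** The construction is a corridor whose exits lead alternately to two hard bandit problems. Postponing the exit by one step loses $\Theta(\epsilon)$, but it would be optimal if the next exit led to the better bandit. Each postponement must therefore be retained until the bandits have been compared. They cannot all be optimal at once, but separate action sets cannot record this. The worst survivor postpones $\Theta(H)$ times. The proof is in Appendix D.

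## 5 Exact Worst-Case Rate for ULCB-Hoeffding

We recall the algorithm. Let $\iota=\log(2SAT/p)$, $\eta_n=(H+1)/(H+n)$ and $b_n=2\sqrt{H^3\iota/n}$. Initially $\overline Q=H$ and $\underline Q=0$. At the $n$-th visit to $x$, with next node $s'$, these move with step $\eta_n$ toward $r(x)+\overline V(s')+b_n$ and $r(x)+\underline V(s')-b_n$, where

$$\overline V(s)=\min\Big\{H,\max_{a\in A(s)}\overline Q(s,a)\Big\},\qquad\underline V(s)=\max\Big\{0,\max_{a\in A(s)}\underline Q(s,a)\Big\}.$$

The algorithm plays a surviving action maximizing $\overline Q-\underline Q$, with ties broken in a fixed order. It removes $a$ when $\overline Q(s,a)<\underline V(s)$.

**Theorem 5.1.** With probability at least $1-2p$, ULCB-Hoeffding satisfies $\mathrm{SR}(K)\le O(\sqrt{H^7SAK\iota})$.

**Theorem 5.2.** Let $H$ be even and let $K\ge H^5SA\iota$ be a multiple of $S$. There are a deterministic MDP and a sequence of initial states on which the regret of ULCB-Hoeffding is at least $\frac14\sqrt{H^7SAK\iota}$.

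Theorem 4.1 of ZZX states a regret bound of $O(\sqrt{H^5SAK\iota})$, which Theorem 5.2 contradicts. Their proof uses $\overline V_h^k(s_h^k)\le\overline Q_h^k(s_h^k,a_h^k)$. This holds for a greedy action but can fail for the action with the widest interval. Their gap-dependent Theorem 4.2 does not rely on this step. Our proofs are in Appendix E.

## 6 Conclusion

A model-free algorithm can make all surviving policies good at a fine-grained rate, and the leading terms of that rate are optimal up to logarithms. In the worst case, this costs a factor of $H$ more than playing well. We do not know whether the extra logarithms or the term $SAH^5$ in Theorem 3.1 are necessary.

## Appendix A. Related Work

**Action Elimination.** Elimination by upper and lower $Q$-estimates goes back to Even-Dar et al. (2006). Lykouris et al. (2021) show that sampling uniformly from the surviving actions can take exponentially many episodes. Xu et al. (2021) introduce the widest-interval rule and bootstrapping across decided states, and we use both. MOCA (Wagenmaker et al., 2022) removes actions whose gap times maximal reachability is large. This controls survivors node by node, but its stated guarantees concern one returned policy.

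**Set-Valued Policies and Last Iterates.** Judging action sets by their worst consistent policy is due to Milani Fard and Pineau (2011), who study a known MDP. See also Tang et al. (2020) and Song and Marrero (2026). Liu et al. (2024) guarantee that every played policy is good by eliminating whole policies, with an inefficient algorithm. We know of no earlier minimax or fine-grained rate for the worst survivor under online exploration.

**Gap-Dependent Regret.** Model-based bounds (Simchowitz and Jamieson, 2019; Chen et al., 2025) reach the coefficient $H^2$ for ordinary regret, but charge $1/\Delta_{\min}$ to untied optimal pairs as well. The model-free bound of Zhang, Xue and Zheng (2026) adapts to variance. It also charges untied pairs, and its worst-case coefficient is $H^5$.

**Borrowed Techniques.** The step-size family is from Jin et al. (2018). Reference values follow Sidford et al. (2018) and Zhang, Zhou and Ji (2020). Bonuses of order $1/n$ follow Ménard et al. (2021), and $\Gamma$ encodes the total-variance argument used by Azar et al. (2017). The waiting states in our lower bound follow Domingues et al. (2021).

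## Appendix B. General Lemmas

For step sizes $\eta_n=(B+1)/(B+n)$ with an integer $B\ge1$, let $\eta_i^n=\eta_i\prod_{t=i+1}^n(1-\eta_t)$. For fixed $n\ge1$, write $\langle X\rangle_\eta=\sum_{i\le n}\eta_i^nX_i$. These weights sum to one and satisfy $\max_i\eta_i^n\le2B/n$ and $\sum_i(\eta_i^n)^2\le2B/n$ (Jin et al., 2018, Lemma 4.1). We use the same notation for $\alpha$ and $\gamma$.

**Lemma B.1.**

(a) $\sum_{n=i}^N\eta_i^n\le1+1/B$ and $\sum_{n=i}^N(\alpha_i^n-\gamma_i^n)\le1/J$.

(b) If $X_i$ is nondecreasing in $i$, then $\langle X\rangle_\alpha\le\langle X\rangle_\gamma$.

*Proof.* Let $\zeta_n=\prod_{t=i}^nt/(B+t)$. Then $\eta_i^n=(1+1/B)(\zeta_{n-1}-\zeta_n)$, so the first sum equals $(1+1/B)(1-\zeta_N)$. Since $\zeta_N$ decreases in $B$, part (a) follows. The partial sum $\sum_{i\le m}\eta_i^n=\prod_{t=m+1}^n(1-\eta_t)$ is also nonincreasing in $B$, and summation by parts gives (b). ∎

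The next lemma is a standard form of Freedman's inequality.

**Lemma B.2.** Let $X_1,\dots,X_n$ be adapted with $|X_i|\le B$, and let $\mathbb E_i$ denote expectation given the past before $X_i$. Let $w_i$ be deterministic with $|w_i|\le\bar w$, and let $0<\kappa\le1/B$. With probability at least $1-e^{-\tilde\iota}$,

$$\sum_iw_i(X_i-\mathbb E_iX_i)\le\kappa\sum_i|w_i|\,\mathbb E_iX_i^2+\bar w\tilde\iota/\kappa.$$

*Proof.* Put $z_i=\kappa w_iX_i/\bar w\in[-1,1]$. Since $e^z\le1+z+z^2$ on this interval, $\exp\sum_i(z_i-\mathbb E_iz_i-\mathbb E_iz_i^2)$ has mean at most one. Apply Markov's inequality. ∎

**Lemma B.3** (change of measure; Kaufmann et al., 2016; Domingues et al., 2021)**.** Let two MDPs differ only in the transition law of one pair $x$. Let $\Pr$ and $\Pr'$ be the laws of one algorithm run on them. Fix a bounded stopping time counted in episodes, let $N_x$ count the visits to $x$ until then, and let the event $E$ be determined by then. Then

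$$\mathbb E[N_x]\,\mathrm{KL}(\mathbb P_x,\mathbb P'_x)\ge\Pr(E)\log\frac1{\Pr'(E)}-\log2.$$

## Appendix C. Proof of Theorem 3.1

### C.1 Auxiliary Lemmas and the Event $\mathcal E$

Unused tables have width $H$, so Step 4 maintains the following invariant at the start of every episode:

$$s\text{ undecided and }\ell(s)=j\le J\quad\Longrightarrow\quad U_j(s)>\epsilon_j/2.\tag{6}$$

Call an episode *clean* if, at its start, no optimal action has been removed and $|\phi_j(s)-V^\star(s)|\le2\epsilon_j$ for all $s$ and $j\le\ell(s)$.

Fix $x=(s,a)$ and $j$, and abbreviate $\lambda=\lambda_j$ and $\beta=3\epsilon_j$. For the $i$-th level-$j$ stop at $x$:

- $k_i$ is its episode, and $R_i,y_i$ are as in Step 3.
- $I_i$ is the indicator of a handover.
- $V_i'$ and $U_i'$ are the value and width of $y_i$ that enter the targets.
- $\mathbb E_i$ conditions on the history up to the choice of action at this stop.
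- $q_i=\mathbb E_iI_i$ and $\xi_i=R_i+V^\star(y_i)-Q^\star(x)\in[-H,H]$.

After $n\ge1$ updates,

$$U_j(x)=(1+\tfrac1J)\langle IU'\rangle_\alpha+\langle(1-I)U'\rangle_\gamma+\beta\big(\langle I\rangle_\alpha-\langle I\rangle_\gamma\big)+u_j(n).\tag{7}$$

A handover occurs only at an undecided node of some level $j'<j$. By (6), at a handover,

$$U_i'>\epsilon_{j'}/2\ge\epsilon_j\qquad\text{and}\qquad\lambda_{j'}\Gamma(y_i)\le U_i'/J.\tag{8}$$

**Lemma C.1.**

(a) If episode $k_i$ is clean, then $\mathbb E_i\xi_i=0$ and $\mathbb E_i[\xi_i^2+\Gamma(y_i)]\le\Gamma(s)-H$.

(b) For each node $y$, the probability $\mu_i(y)=\mathbb E_i\mathbb I[I_i=0,y_i=y]$ is nondecreasing in $i$. Hence $q_i$ is nonincreasing.

*Proof.* (a) Skipped nodes play optimal actions. Thus $\xi_i$ is the sum of the martingale increments $V^\star(s_{t+1})-\mathbb P_{s_t,a_t}V^\star$ from $x$ until $y_i$, and has mean zero.

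Let $f=H-V^\star$. Every pair $z=(\tilde s,\tilde a)$ satisfies $\mathbb P_zf\ge f(\tilde s)\ge0$, so $\mathrm{Var}_z(V^\star)\le\mathbb P_zf^2-f(\tilde s)^2$. Equivalently,

$$\mathrm{Var}_z(V^\star)+\mathbb P_z\Gamma\le\Gamma(\tilde s)-H.$$

Summing along the trajectory and using optional stopping proves (a).

(b) $\mu_i(y)$ is zero unless $\ell(y)\ge j$. In that case it is the total probability of the paths from $x$ to $y$ whose intermediate nodes are decided and have level below $j$. Levels never decrease, and a decided node never changes its level or action. So this set of paths only grows. ∎

For $\sigma=\pm1$, define

$$\chi=\sigma(\phi_j-V^\star)-\lambda\Gamma,\qquad Z_i=(1-I_i)\chi(y_i)-\beta I_i,\qquad Y_i=(1-I_i)\rho_j^{k_i}(y_i).$$

In clean episodes, $|\chi|\le\beta$ wherever $\phi_j$ is defined, so $|Z_i|\le\beta$. When applying Lemma B.2, we replace the $i$-th variable by zero if the stop does not occur or its episode is not clean. This modification is predictable.

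Let $\bar w=2HJ/n$ and $\kappa=1/(144JH\epsilon_j)$, so that $\kappa\beta^2=\lambda H/4$. Inside brackets, $\mathbb EX$ denotes the sequence $\mathbb E_iX_i$. Lemma B.2 gives

$$\langle\sigma\xi\rangle_\alpha\le\lambda\langle\mathbb E\xi^2\rangle_\alpha+2J\tilde\iota/(n\lambda),\tag{9}$$

$$\langle\lambda\Gamma(y)\rangle_\alpha\le\lambda\langle\mathbb E\Gamma(y)\rangle_\alpha+\lambda H/4+\bar w\tilde\iota/\kappa,\tag{10}$$

$$\langle Z\rangle_\alpha-\langle Z\rangle_\gamma\le\langle\mathbb EZ\rangle_\alpha-\langle\mathbb EZ\rangle_\gamma+\lambda H/2+\bar w\tilde\iota/\kappa,\tag{11}$$

$$\langle I\rangle_\alpha\ge\tfrac{13}{14}\langle q\rangle_\alpha-14\bar w\tilde\iota,\qquad\langle I\rangle_\gamma\le\tfrac{15}{14}\langle q\rangle_\gamma+14\bar w\tilde\iota,\tag{12}$$

$$\langle Y\rangle_\gamma\ge(1-\tfrac1{2H})\langle\mathbb EY\rangle_\gamma-2H\bar w\tilde\iota.\tag{13}$$

The parameters used are, in order, $\lambda$, $\kappa$, $\kappa$, $1/14$ and $1/(2H)$. In (11) the weights are $\alpha_i^n-\gamma_i^n$, whose absolute values sum to at most $2$.

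Let $\mathcal K_j$ be the set of episodes started at level $j$. Let $y^k$ be the node of the first stop of episode $k$, or $\bot$ if there is none. Skipped nodes have one action and lie outside $\mathcal B_j^k$, so $\rho_j^k(y^k)$ has conditional mean $\rho_j^k(s_1^k)$. Lemma B.2 with parameter $1/2$ gives

$$\sum_{k\in\mathcal K_j}\rho_j^k(s_1^k)\le2\sum_{k\in\mathcal K_j}\rho_j^k(y^k)+4\tilde\iota.\tag{14}$$

Let $\mathcal E$ be the event that (9)–(14) hold for all $x$, $j$, $\sigma$ and $n\le K$. There are at most $9SATJ$ inequalities, so $\Pr(\mathcal E)\ge1-p$.

### C.2 Proof of Lemmas in Section 3.2

**Proof of Lemma 3.1.** We show by induction on $k$ that (5) holds and that episode $k$ is clean. Both are immediate for $k=1$, and (5) is immediate for unused tables.

Assume both claims for all episodes before $k$. Put $e_i=V_i'-V^\star(y_i)$ and $\psi=\phi_j-V^\star$. The updates give

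$$Q_j^k(x)-Q^\star(x)=\langle\xi+Ie+(1-I)\psi(y)\rangle_\alpha+\langle(1-I)(e-\psi(y))\rangle_\gamma.$$

Optimal actions survive in episode $k_i$. So (5) gives $|e_i|\le U_i'+\lambda\Gamma(y_i)$ when $I_i=0$, and (5) with (8) gives $|e_i|\le(1+1/J)U_i'$ when $I_i=1$. Substitute these bounds, use $(1-I_i)\chi(y_i)=Z_i+\beta I_i$, and compare with (7):

$$\sigma\big(Q_j^k(x)-Q^\star(x)\big)\le U_j^k(x)-u_j(n)+\langle\sigma\xi+\lambda\Gamma(y)\rangle_\alpha+\langle Z\rangle_\alpha-\langle Z\rangle_\gamma.$$

Reference values never change once set. Hence, by Lemma C.1(b),

$$\mathbb E_iZ_i=\sum_y\mu_i(y)\big(\chi(y)+\beta\big)-\beta$$

is nondecreasing in $i$, and Lemma B.1(b) gives $\langle\mathbb EZ\rangle_\alpha\le\langle\mathbb EZ\rangle_\gamma$. Now (9)–(11) and Lemma C.1(a) give

$$\langle\sigma\xi+\lambda\Gamma(y)\rangle_\alpha+\langle Z\rangle_\alpha-\langle Z\rangle_\gamma\le\lambda\big(\Gamma(s)-H\big)+\frac{3\lambda H}4+\frac{H^2J^2\tilde\iota}{n}\Big(\frac8{\epsilon_j}+576\epsilon_j\Big).$$

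The right side is at most $\lambda\Gamma(s)+u_j(n)$. This proves (5) for $k$.

Step 4 of episode $k-1$ uses exactly these pair tables. When it acts at level $j$, every surviving estimate has error at most $\epsilon_j/2+\epsilon_j/(2J)\le\epsilon_j$. This has three consequences:

- $|V_j(s)-V^\star(s)|\le\epsilon_j=2\epsilon_{j+1}$.
- Every optimal action has $Q_j\ge V_j(s)-2\epsilon_j$ and is kept.
- Every kept action has gap at most $4\epsilon_j=8\epsilon_{j+1}$.

Thus episode $k$ is clean. The third point proves the gap bound at levels above one. At level one it follows from $H\le8\epsilon_1$. ∎

**Proof of Lemma 3.2.** Let $\theta_h=\frac12(1-\frac1{2H})^{H+1-h}\in[\frac14,\frac12]$. We prove by backward induction on $h$, for all $k$, that pairs and nodes of step $h$ satisfy

$$U_j^k(x)\ge\theta_h\epsilon_j\mathbb P_x\rho_j^k,\qquad U_j^k(s)\ge\theta_h\epsilon_j\rho_j^k(s)\ \text{ if }\ell^k(s)\ge j.$$

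The second claim is trivial at $\bot$. It follows from (6) if $s\in\mathcal B_j^k$. Otherwise it follows from the first claim by maximizing over $A^k(s)$.

The first claim is clear for $n=0$. For $n\ge1$, use (7), (8) and the induction hypothesis, and then (12), (13) and $\langle q\rangle_\alpha\ge\langle q\rangle_\gamma$:

$$\begin{aligned}U_j^k(x)&\ge\epsilon_j\big(4\langle I\rangle_\alpha-3\langle I\rangle_\gamma+\theta_{h+1}\langle Y\rangle_\gamma\big)+u_j(n)\\&\ge\epsilon_j\big(\tfrac12\langle q\rangle_\gamma+\theta_h\langle\mathbb EY\rangle_\gamma\big)-(98+H)\epsilon_j\bar w\tilde\iota+u_j(n)\\&\ge\theta_h\epsilon_j\langle q+\mathbb EY\rangle_\gamma.\end{aligned}$$

Handover nodes lie in $\mathcal B_j^{k_i}$, while skipped nodes lie outside it and have one action. Therefore

$$q_i+\mathbb E_iY_i=\mathbb P_x\rho_j^{k_i}\ge\mathbb P_x\rho_j^k,$$

which completes the induction. ∎

**Proof of Lemma 3.3.** Fix $(x,j)$ and sum the widths at its stops. The first width is $H$, and the others are given by (7). By Lemma B.1(a) and the nonnegativity of widths, the sum is at most

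$$C_j+\sum_i\Big[(1+\tfrac1H)(1-I_i)U_i'+I_i\big((1+\tfrac1J)^2U_i'+\tfrac\beta J\big)\Big],$$

where

$$C_j=H+\sum_{n\le K}u_j(n)\le577H^2J^3\tilde\iota\,(\epsilon_j+1/\epsilon_j).$$

By (8), $\beta\le3U_i'$ at a handover. So a handover term is at most $(1+1/J)^5U_i'$.

Give a stop at step $h$ and level $j$ the weight

$$\omega(h,j)=(1+1/H)^{h-1}(1+1/J)^{5(J-j)}\in[1,e^6].$$

From one stop to the next, the weight grows by a factor of at least $1+1/H$. At a handover it grows by at least $(1+1/J)^5$.

Multiply the bound for $(x,j)$ by its weight, and sum over all used tables with $j\le j^\star$. The left side contains the weighted width of every stop of level at most $j^\star$. Levels never increase within an episode, so the right side contains at most the weighted widths of the same stops, except the first in each episode. Cancelling gives

$$\sum_kF^k\le e^6\sum_x\ \sum_{j\le j^\star:\ (x,j)\text{ used}}C_j.$$

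If $(x,j)$ is used and $j>1$, then its node entered level $j$ with at least two surviving actions, including that of $x$. Lemma 3.1 gives $g(x)\le8\epsilon_j$, which also holds for $j=1$. Over these levels,

$$\sum_j\frac1{\epsilon_j}\le\frac{16}{\max\{g(x),8\epsilon_{j^\star}\}},\qquad\sum_j\epsilon_j\le H.$$

Summing over the $SAH$ pairs proves the lemma. ∎

### C.3 Bounding the Survivor Regret

Work on $\mathcal E$ and fix $\epsilon\in[1/K,H]$. Let $j^\star$ be the least index with $4\epsilon_{j^\star}<\epsilon$. Then $j^\star\le J$ and $8\epsilon_{j^\star}\ge\epsilon$.

By Lemma 3.1, the surviving action at a decided node has gap zero. At an undecided node of level $j$, surviving actions have gap at most $8\epsilon_j$, which is less than $\epsilon$ when $j>j^\star$. Hence

$$L^k(s)\le8H\sum_{j\le j^\star}\epsilon_j\rho_j^k(s)+H\epsilon\,\mathbb I[\epsilon>\Delta_{\min}].\tag{15}$$

For $k\in\mathcal K_j$ with $j\le j^\star$, we have $F^k\ge\epsilon_j\rho_j^k(y^k)/4$. This follows from Lemma 3.2 if the first stop has level $j$, and from (6) if its level is lower.

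Charge each episode to the latest episode of $\mathcal K_j$, not after it, with the same initial state. Each episode is charged at most $J$ times, and at most $JS$ episodes have no such predecessor. Monotonicity of $\rho_j^k$ and (14) give

$$\sum_{k=1}^K\sum_{j\le j^\star}\epsilon_j\rho_j^k(s_1^k)\le J\Big(8\sum_{k=1}^KF^k+4H\tilde\iota+SH\Big).$$

A uniquely optimal pair has the same effective gap as some suboptimal pair at its node. So (15) and Lemma 3.3 give, for every $k\le K$,

$$\mathrm{SR}(k)\le O\Bigg(J^4\tilde\iota\Bigg[\sum_{\Delta(x)>0}\frac{H^3}{\max\{\Delta(x),\epsilon\}}+\frac{H^3|Z_{\rm mul}|}\epsilon+SAH^5\Bigg]\Bigg)+H\epsilon k\,\mathbb I[\epsilon>\Delta_{\min}].$$

Taking $\epsilon=\Delta_{\min}$ proves (3). Taking $\epsilon=J^2\sqrt{H^3SA\tilde\iota/k}$ proves (4). If either choice falls outside $[1/K,H]$, the corresponding bound follows from $\mathrm{SR}(k)\le Hk$. ∎

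## Appendix D. Proof of Theorem 4.1

**Construction.** Let $m=\lfloor H/3\rfloor$. Use $M=\lfloor S/5\rfloor$ disjoint gadgets, each with five states: corridor, $\mathrm{bank}_0$, $\mathrm{bank}_1$, win and lose. Bank indices are read modulo two. Each episode starts in a uniformly random corridor. Unless specified below, an action keeps the state and pays zero.

- **Steps $h\le m$.** In the corridor, action 1 (*continue*) stays there if $h<m$ and moves to $\mathrm{bank}_{m+1}$ if $h=m$. Every other action (*exit*) pays $\epsilon$ and moves to $\mathrm{bank}_h$. In a bank, every action pays $\epsilon$.
- **Steps $m<h\le2m$.** In a bank, actions $2,\dots,A$ are *arms* that lead to win or lose with probability $1/2$ each. Action 1 stays in the bank, except at step $2m$, where it has the same transition as the arms.
- **Steps $2m<h\le3m$.** Every action in the win state pays $1/2$.

At step $h\le m$, the corridor and both banks have optimal value $(m-h+1)\epsilon+m/4$. So each continue action has gap $\epsilon$, and all other actions are optimal.

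Now fix $\nu\in\{0,\epsilon\}$. Add $\nu$ to the reward of action 2 at corridor nodes with $h\le m$, and to that of action 1 at all other nodes. These actions were optimal and remain so, while the gap of every other action grows by $\nu$. The choices $\nu=0$ and $\nu=\epsilon$ give the two MDPs of the theorem.

**Alternatives.** Each bank has $m(A-1)$ arms. Raise the winning probability of one arm $x$ of $\mathrm{bank}_b$ by $\delta=8\epsilon/m\le1/4$. The value of that bank at steps up to $m+1$ rises by $4\epsilon-\nu\ge3\epsilon$.

Consider a corridor step $h\le m$ with $h+1\equiv b\pmod 2$. The values of its exits are unchanged. The value of continuing rises by at least $3\epsilon$, while its original gap was at most $2\epsilon$. So continuing becomes the unique optimal action there. Also,

$$\mathrm{KL}(\mathbb P_x,\mathbb P_x')=-\tfrac12\log(1-4\delta^2)\le4\delta^2=256\epsilon^2/m^2.$$

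**Change of Measure.** Fix a gadget. Let $\tau$ be the first $k\le K$ for which $A^k$ lacks one of its continue actions, and let $\tau=K+1$ if there is none. Let $N$ count the episodes $k<\tau$ that start in this gadget. In each of them the policy that always continues survives, so $L^k(s_1^k)\ge m\epsilon$.

If $\Pr(\tau>K)\ge1/2$, then $\mathbb E[N]=\sum_{k\le K}\Pr(\tau>k)/M\ge K/(2M)$.

Otherwise, for some $b$, the following event has probability at least $1/4$: we have $\tau\le K$, and $A^\tau$ lacks the continue action at a step $h$ with $h+1\equiv b$. This event is determined after $\tau-1$ episodes. By soundness, its probability is at most $p$ under each alternative for $\mathrm{bank}_b$. For each arm $x$ of that bank, Lemma B.3 gives

$$\frac{256\epsilon^2}{m^2}\,\mathbb E[N_x]\ge\frac14\log\frac1p-\log2\ge\frac18\log\frac1p.$$

An episode pulls at most one arm, so $N\ge\sum_xN_x$. Combining the two cases and summing over gadgets,

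$$\mathbb E[\mathrm{SR}(K)]\ge m\epsilon\min\Big\{\frac K2,\ \frac{Mm^3(A-1)\log(1/p)}{2048\epsilon^2}\Big\}.$$

The theorem follows from $m\ge H/5$, $M\ge S/9$ and $A-1\ge A/2$. ∎

## Appendix E. Proof of the Bounds for ULCB-Hoeffding

Let $W^k(x)=(\overline Q^k-\underline Q^k)(x)$, $W^k(s)=\max_{a\in A^k(s)}W^k(s,a)$ and $D^k=\overline V^k-\underline V^k$. Suppose $x$ has been visited $n\ge1$ times before episode $k$, in episodes $k_i$ with next nodes $s_i'$. Rewards cancel in the width, so

$$W^k(x)=\sum_i\eta_i^n\big(D^{k_i}(s_i')+2b_i\big).\tag{16}$$

### E.1 Proof of Theorem 5.1

With probability at least $1-p$, the bounds $\underline Q\le Q^\star\le\overline Q$ and $\underline V\le V^\star\le\overline V$ hold throughout (ZZX, Lemmas F.1 and F.2). On this event, elimination keeps the optimal actions and the maximizers of $\overline Q$ and $\underline Q$, and $0\le D^k(s)\le W^k(s)$. For a surviving $a$ and an optimal $a^\star$, we have $\underline Q^k(s,a^\star)\le\overline Q^k(s,a)$, and hence $\Delta(s,a)\le2W^k(s)$.

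The function $L^{k_i}$ is fixed before episode $k_i$ and takes values in $[0,H]$. By (2), the Azuma–Hoeffding inequality and a union bound, with probability at least $1-p$ we have, for all $x$ and $k$ with $n\ge1$,

$$\mathbb P_xL^k\le\sum_i\eta_i^n\mathbb P_xL^{k_i}\le\sum_i\eta_i^nL^{k_i}(s_i')+b_n.\tag{17}$$

Set $c_{H+1}=H$ and $c_h=2+(1+1/H)c_{h+1}$, so that $H\le c_h\le3eH$. We prove by backward induction that, for nodes of step $h$ and all $k$,

$$\text{(i) }L^k(s)\le c_hW^k(s),\qquad\text{(ii) }L^k(s)\le(1+\tfrac1H)c_hD^k(s)\ \text{ if }h\ge2.$$

Claim (ii) is trivial at $\bot$. Given (ii) at step $h+1$, equations (16) and (17) give $\mathbb P_xL^k\le(1+1/H)c_{h+1}W^k(x)$. This also holds for unvisited pairs, whose width is $H$. Then (2) gives (i) at step $h$.

For (ii) at step $h\ge2$, there are three cases.

- If $\underline V^k(s)=0$, then $D^k(s)\ge V^\star(s)\ge L^k(s)$.
- If $D^k(s)\ge1$, then $L^k(s)\le H\le c_hD^k(s)$. This covers $\overline V^k(s)=H$, because $V^\star(s)\le H-1$.
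- Otherwise neither truncation is active, so the maximizer $a$ of $\underline Q^k(s,\cdot)$ has $W^k(s,a)\le D^k(s)<1$.

In the last case, (16) shows that the count $n$ of $(s,a)$ exceeds $16H^3\iota$, so $\eta_n\le1/(H+1)$. The action $a$ had the largest width when it was last played, in episode $k_n$. By (i) and monotonicity,

$$D^k(s)\ge W^k(s,a)\ge(1-\eta_n)W^{k_n}(s)\ge\frac H{H+1}\cdot\frac{L^k(s)}{c_h}.$$

This completes the induction.

Let $\Phi_h=\sum_kW^k(s_h^k)$. The algorithm plays a widest action, so (16), Lemma B.1(a) and the Cauchy–Schwarz inequality give

$$\Phi_h\le SAH+(1+\tfrac1H)\big(\Phi_{h+1}+8\sqrt{H^3SAK\iota}\big).$$

Therefore $\mathrm{SR}(K)\le3eH\Phi_1\le O(SAH^3+\sqrt{H^7SAK\iota})$. The first term can be dropped, because $\mathrm{SR}(K)\le HK$ and $\min\{HK,SAH^3\}\le\sqrt{H^4SAK}$. ∎

### E.2 Proof of Theorem 5.2

Let $b=2\sqrt{H^3SA\iota/K}$ and $\epsilon=Hb/2\le1$. Every action keeps the state, and the initial states cycle through all $S$ states. All rewards after step $H/2$ are zero. At each node of step $h\le H/2$, one *good* action pays $\epsilon$ and the others pay zero. Transitions are deterministic, so the confidence bounds hold surely, by induction on the updates.

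**No Action Is Eliminated.** At a node of step $h>H/2$, all actions are optimal and survive. At any time, one of them has count $n\le K/(SA)$. It is either unvisited or has $b_n\ge b$. Backward induction gives $\overline V\ge(H+1-h)b$ at such nodes. In particular, $\overline V\ge V^\star+\epsilon$ at step $H/2+1$.

We have $V^\star+\epsilon\le H$ everywhere. A second backward induction therefore gives $\overline Q\ge Q^\star+\epsilon$ and $\overline V\ge V^\star+\epsilon$ at all steps $h\le H/2$. Gaps are at most $\epsilon$, so $\overline Q(s,a)\ge V^\star(s)\ge\underline V(s)$ for every action. Nothing is removed, whichever actions are good.

**Choosing the Good Actions.** By (16), the sequence of actions played at a node then depends only on rewards at later steps. Working backward from step $H/2$, make a least-played action good at each node. Each of these $SH/2$ nodes is visited $K/S$ times, and at least half of its visits lose $\epsilon$. The regret is at least

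$$\frac{\epsilon HK}4=\frac14\sqrt{H^7SAK\iota}.\qquad∎$$
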